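\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\data}{\mathrm{data}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{When Does Soft Tensor Regression Find the Diagonal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft tensor regression (Softer) relaxes a low-rank prior by giving every factor of every coefficient its own Gaussian perturbation. The relaxation was not designed for sparsity. Yet in simulations it recovers an identity matrix nearly as well as the Lasso at one sample size, and largely misses it at half that size. We determine how many observations it needs. Consider a $K$-mode coefficient tensor of side $m$ that is low rank apart from $s$ scattered entries of equal magnitude. Under a Gaussian design, the posterior has a sharp transition at $n=\alpha_c\,m s^{1-1/K}$, with an explicit constant $\alpha_c$. For the diagonal this is $\alpha_c\,m^{2-1/K}$. Below the threshold the posterior mean ignores the sparse part, and above it we find the exact fraction that is recovered. The transition is continuous for matrices and is a jump for $K\ge3$. For matrices we also allow unequal magnitudes, and show that the posterior mean is asymptotically a soft thresholding of the sparse part. The same analysis gives the exact learning curve of a hierarchical Bayesian Lasso, which needs $\sqrt2$ times as many observations as Softer.
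\end{abstract}

\textit{keywords:} Bayesian Lasso, large deviations, PARAFAC, phase transition, sparsity, tensor regression

\section{Introduction}

Regression on a tensor predictor usually involves more coefficients than observations. A common remedy is to assume that the coefficient tensor has a PARAFAC decomposition of low rank. The soft tensor regression (Softer) of \citet{PZD} weakens this assumption. Each factor in the decomposition becomes a Gaussian random effect, so that the prior can reach tensors of every rank.

Its authors describe the softening as involving no sparsity, which makes one of their experiments puzzling. The true coefficient matrix is the $32\times32$ identity, which has no good low-rank approximation. With $400$ observations the bias on the diagonal is $0.899$ for the hard PARAFAC and $0.07$ for the Lasso. For Softer it is $0.111$. With $200$ observations the Lasso still has bias $0.149$, while Softer's rises to $0.753$.

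In this paper we ask why Softer finds the diagonal at all, and at what sample size it starts to do so. For an $m\times m$ identity the answer is of order $m^{3/2}$. This lies strictly between the $m\log m$ observations needed by the Lasso \citep{Wainwright} and the number $m^2$ of coefficients.

\subsection{Related results in the literature}

Theory for Bayesian tensor regression has focused on low-rank truths. \citet{Suzuki} obtained near-optimal rates, and \citet{GQD} proved consistency under the multiway shrinkage prior on which Softer is built. For Softer itself, \citet{PZD} proved weak consistency in fixed dimension. These results do not apply to a growing diagonal.

Products of Gaussian factors are known to favor sparsity under optimization. \citet{Hoff} showed that ridge penalties on $K$ Hadamard factors induce the $\ell_{2/K}$ penalty. \citet{ZU} found that the minimizer of a penalized linear network has a continuous transition with two factors and a discontinuous one with more. The same dichotomy appears below. However, a posterior can behave very differently from its mode, and optimization does not produce the sample size that we find.

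The closest work concerns that difference for the Bayesian Lasso \citep{PC}. In the normal means model, \citet{CSV} and \citet{BDPP} proved that its posterior contracts too slowly. The latter authors showed that, with a prior on the scale, a small ball around a $1$-sparse vector in $\R^p$ has prior mass at most $e^{-C\sqrt p}$. This is our scale $ms^{1-1/K}$ for $K=2$ and $s=1$. Those results are lower bounds on contraction, and they identify neither a threshold nor the limit of the posterior mean. Exact posterior limits are available when $n$ is proportional to $p$ \citep[e.g.,][]{SS}. In our problem $n/p\to0$, the coefficients are dependent a priori, and all scales are learned. Finally, \citet{RSR} used mean-field calculations to describe first-order transitions in Bayesian neural networks.

\subsection{Our contribution}

We analyze the original Softer hierarchy, including its prior on the residual variance. Proposition \ref{p:var} reduces the posterior to a deterministic minimization problem. Proposition \ref{p:flat} solves that problem for signals of equal magnitude, giving the threshold, the learning curve and the order of the transition. Proposition \ref{p:matrix} solves it for matrices with unequal magnitudes. Proposition \ref{p:lasso} gives the corresponding limit for a Bayesian Lasso with learned scale. To our knowledge, no sharp threshold was previously known for either prior in this regime.

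\section{Soft tensor regression with a scattered signal}

\subsection{Notation}

Tensors have $K\ge2$ modes of length $m$, and hence $p=m^K$ entries indexed by $j=(j_1,\dots,j_K)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $B_E$ for the restriction of $B$ to an index set $E$. An \emph{$l$-section} is a set of $m^l$ indices obtained by leaving $l$ coordinates free and fixing the others. For a matrix, the $1$-sections are the rows and columns. All limits are taken as $m\to\infty$.

\subsection{The model and the prior}

The model is $Y_i=\langle X_i,B\rangle+\tau\xi_i$ for $i=1,\dots,n$. The $\xi_i$ and the entries of the $X_i$ are independent $N(0,1)$, as in the simulations of \citet{PZD}. The soft PARAFAC prior with a fixed number $D$ of components is
\begin{equation}\label{e:prior}
B_j=\sum_{d=1}^D\prod_{k=1}^K\big(\gamma^{(d)}_{k,j_k}+\eta_{kd}\,g^{(d)}_{k,j}\big),\qquad \eta_{kd}^2=\sigma_k^2\zeta^{(d)},
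\end{equation}
where the $g^{(d)}_{k,j}$ are independent $N(0,1)$. The baseline factors satisfy
\[
\gamma^{(d)}_{k,j_k}\sim N\big(0,\tau_\gamma\zeta^{(d)}w^{(d)}_{k,j_k}\big),\qquad w^{(d)}_{k,j_k}\sim \mathrm{Exp}\big((\lambda_k^{(d)})^2/2\big).
\]
Independently, $\sigma_k^2$, $\tau_\gamma$ and $\lambda_k^{(d)}$ have gamma priors, $\zeta$ is Dirichlet, and $\tau^2$ is inverse gamma. The parameters of these distributions are arbitrary and fixed. As in the original specification, the shape for $\lambda_k^{(d)}$ exceeds $2$, so that $B$ has finite prior variance.

We write $\Pi$ for the prior and $\widehat B$ for the posterior mean. A quantity $T$ tends to zero \emph{under the posterior} if $\Pi(|T|>\delta\mid\data)\to0$ in probability for every $\delta>0$.

\subsection{The true coefficient tensor}

The data are generated with $\tau=\tau_0$ and $B=B^0=L^0+S^0$. The sparse part $S^0$ has support $J$ of size $s$. Put
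\[
N=ms^{1-1/K},\qquad \alpha=n/N,\qquad \nu=\|S^0\|,\qquad\kappa=\tau_0/\nu .
\]
Throughout we assume the following, for constants $c_0,C_0>0$.
\begin{enumerate}
\item[(A1)] $L^0$ is a sum of at most $D-1$ outer products of vectors whose entries are bounded by $m^{C_0}$. It may be zero.
\item[(A2)] $1\le\nu\le\sqrt p$ and $\max_j|S^0_j|\le C_0\nu/\sqrt s$.
\item[(A3)] For $1\le l\le K-1$, every $l$-section contains at most $m^{-c_0}s^{l/K}$ points of $J$.
\item[(A4)] $1/C_0\le\alpha\le C_0$ and $0\le\kappa\le C_0$.
\end{enumerate}

A subcube with $s$ entries, whose indicator has rank one, has $s^{l/K}$ points in each $l$-section that it meets. Thus (A3) asks that $J$ be more scattered than a cube. The diagonal satisfies it with $c_0=1/K$. With high probability, so does a uniformly random support with $m^{c}\le s\le m^{K-c}$, for a small enough $c_0$.

\section{The sample size needed to find the signal}

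\subsection{A variational description of the posterior}

We begin with an informal calculation. Take $\nu=1$, $D=1$ and $\gamma=0$, so that each coefficient is $t$ times a product of $K$ standard normals. The cheapest way to make it equal to $b/\sqrt s$ is to enlarge all $K$ factors equally. Doing so at $s$ entries lowers the log prior by
\[
s\cdot\frac K2\Big(\frac{|b|}{t\sqrt s}\Big)^{2/K}=N\cdot\frac K2\,\frac{|b|^{2/K}}{(pt^2)^{1/K}}.
\]
Increasing $t$ reduces this cost, but the other entries then add noise of variance $pt^2$ to every observation. The two effects balance when $n$ is of order $N$.

To state the precise result, let $\av$ denote the average over $j\in J$, and set
\[
x=\frac{\sqrt s\,S^0_J}{\nu},\qquad b=\frac{\sqrt s\,(B-L^0)_J}{\nu},\qquad W=\frac{(B-L^0)_{J^c}}{\nu},\qquad v=\frac{\tau^2}{\nu^2}+\|W\|^2 .
\]
With $q(b)=\av|b|^{2/K}$ and $e(b)=\av(b-x)^2$, define
\begin{equation}\label{e:F}
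F(b,v)=\frac K2\,\frac{q(b)}{v^{1/K}}+\frac\alpha2\Big\{\log v+\frac{\kappa^2+e(b)}{v}\Big\},\qquad F^*=\min_{b\in\R^J,\ v>0}F(b,v).
\end{equation}

\begin{prop}[Variational principle]\label{p:var}
Under (A1)--(A4):
\begin{enumerate}
\item[(a)] $F(b,v)-F^*\to0$ under the posterior;
\item[(b)] $q(b)\,\tau^2/\nu^2\to0$ and $q(b)(1-\max_d\zeta^{(d)})\to0$ under the posterior;
\item[(c)] $\|(\widehat B-L^0)_{J^c}\|/\nu\to0$ in probability.
\end{enumerate}
\end{prop}

The informal calculation leaves out the baseline factors $\gamma$. These can shift the coefficients and can inflate the variance of selected rows, at a prior cost far below $N$. A central part of the proof shows that neither device helps on a scattered support. Appendix \ref{app} contains the proofs of this and the following results.

\subsection{Signals of equal magnitude}

In this subsection the nonzero entries of $S^0$ have a common magnitude and arbitrary signs. We suppose that $n/N$ and $\tau_0/\nu$ converge, and use $\alpha$ and $\kappa$ for their limits. Let $v_0=1+\kappa^2$ and
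\begin{equation}\label{e:ac}
\alpha_c=\inf_{0<\theta<1}\frac{K\{\theta^2/(v_0-\theta)\}^{1/K}}{\Gamma(\theta)},\qquad
\Gamma(\theta)=\log\frac{v_0}{v_0-\theta}+\frac{\theta(1-\theta)}{v_0-\theta}.
\end{equation}
Set $\theta_\alpha=0$ for $\alpha<\alpha_c$. For $\alpha>\alpha_c$, let $\theta_\alpha$ be the largest root in $(0,1)$ of
\begin{equation}\label{e:curve}
\alpha(1-\theta)=\theta^{2/K-1}(v_0-\theta)^{1-1/K}.
\end{equation}

\begin{prop}[Sharp threshold]\label{p:flat}
We have $0<\alpha_c<\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $\alpha\ne\alpha_c$, then $\|\widehat B-L^0-\theta_\alpha S^0\|/\|S^0\|\to0$ in probability.
\item[(b)] If $\alpha>\alpha_c$, then under the posterior
\[
\tau^2/\nu^2\to0,\qquad \|B-\widehat B\|^2/\nu^2\to v_0-\theta_\alpha,\qquad \max_d\zeta^{(d)}\to1 .
\]
\item[(c)] For $K=2$, $\alpha_c=\sqrt{1+\kappa^2}$ and $\theta_\alpha\downarrow0$ as $\alpha\downarrow\alpha_c$. For $K\ge3$, $\theta_\alpha$ decreases to a limit $\theta_c>0$. In both cases $\theta_\alpha\to1$ as $\alpha\to\infty$.
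\item[(d)] If $K\ge3$ and $\kappa=0$, then $\theta_c$ is the positive solution of $1-\theta=\exp\{-(K-1)\theta\}$, and $\alpha_c=\theta_c^{2/K-1}(1-\theta_c)^{-1/K}$.
\end{enumerate}
\end{prop}

For a diagonal of ones with fixed noise variance, $s=m$ and $\kappa=0$. Softer starts to find the identity matrix at $n=m^{3/2}$, and beyond that point it recovers the fraction $1-m^3/n^2$. For three modes it recovers nothing until $n\approx1.835\,m^{5/3}$, where the fraction jumps to $0.797$. For four modes the jump is to $0.940$, at $n\approx2.088\,m^{7/4}$.

\begin{remark}\textit{The role of the rank and the hyperparameters.}
The limit does not depend on $L^0$, on $D$, or on any hyperparameter. Above the threshold a single component takes almost all of the weight $\zeta$. Once there is one spare component, adding more changes nothing. This is an exact form of the insensitivity to $D$ observed by \citet{PZD}.
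\end{remark}

\begin{remark}\textit{The price of finding the signal.}
Residual variance and softening variance have the same effect on the second term of \eqref{e:F}, but only the softening makes large entries cheaper. The posterior therefore moves all of the noise into $B$. When $\kappa>0$, part (b) says that $\tau^2/\tau_0^2\to0$ as soon as the signal is found.
\end{remark}

\subsection{Matrix predictors and the Bayesian Lasso}

For matrices, \eqref{e:F} can be minimized without assuming equal magnitudes. Let $\soft(z,\lambda)=\mathrm{sign}(z)(|z|-\lambda)_+$, applied entrywise.

\begin{prop}[Soft thresholding]\label{p:matrix}
Let $K=2$, and let $\lambda$ be the unique positive solution of
\begin{equation}\label{e:lambda}
\frac{n^2\lambda^2}{p}=\tau_0^2+\sum_j|S^0_j|\min\big(|S^0_j|,\lambda\big).
\end{equation}
Then $\|\widehat B-L^0-\soft(S^0,\lambda)\|/\|S^0\|\to0$ in probability.
\end{prop}

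So Softer does act like a Lasso on the sparse part. Its threshold is $\sqrt p/n$ times an effective noise level, in place of the usual factor $\sqrt{2\log p/n}$. The next result shows that it nevertheless does better than a Laplace prior with learned scale.

\begin{prop}[Bayesian Lasso]\label{p:lasso}
Let $K=2$ and $L^0=0$. Replace \eqref{e:prior} by independent Laplace priors with a common scale. Give that scale a gamma prior, independent of the inverse gamma prior on $\tau^2$. Then Proposition \ref{p:matrix} holds with $n$ replaced by $n/\sqrt2$ in \eqref{e:lambda}.
\end{prop}

The reason is that a Laplace variable is a sum of two products of normals with equal weights. Softer can put all the weight on one product, which gives a heavier tail at the same variance.

\section{Comparison with the published simulations}

The diagonal experiment of \citet{PZD} has $m=s=32$ and $\tau_0^2=0.5$. Our threshold is then $n=32\sqrt{32.5}\approx182$, so their smaller sample size lies just above it. Table \ref{tab} compares their results with Proposition \ref{p:matrix}, which predicts bias $\lambda$ on the diagonal and predictive mean squared error $\tau_0^2+s\lambda^2$. No constant is fitted.

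\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\hline
&\multicolumn{2}{c}{Bias on the diagonal}&\multicolumn{2}{c}{Predictive MSE}\\
$n$&Reported&Limit&Reported&Limit\\\hline
200&0.753&0.835&22.76&22.79\\
400&0.111&0.219&1.41&2.04\\\hline
\end{tabular}
\caption{Softer on the $32\times32$ identity matrix.}\label{tab}
\end{table}

The limit reproduces the steep change between the two sample sizes. It is pessimistic at $n=400$, where $n/p=0.39$ is far from zero. For the same reason, the near equality of the predictive errors at $n=200$ should be regarded as partly accidental.

\section{Discussion}

Softer finds sparse signals because a product of Gaussian random effects has heavier tails than a Gaussian. It finds them late because the scale that permits a few large entries also perturbs all the others. This balance determines the sample size $ms^{1-1/K}$, and the concavity of $|b|^{2/K}$ produces the jump for three or more modes.

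Our results concern Gaussian designs and sample sizes of order $N$. They do not describe the critical window for $K\ge3$, supports that violate (A3), or a low-rank part that occupies all $D$ components. They also concern the exact posterior. For $K\ge3$ the zero solution remains a local minimum of \eqref{e:F} above the threshold, and it would be useful to know how long a sampler takes to leave it.

\appendix
\section{Proofs}\label{app}

\subsection{Conventions and standard facts}

We divide $Y,B,\tau$ by $\nu$ and $\gamma,\eta$ by $\nu^{1/K}$. Thus $\|S^0\|=1$ and $\tau_0=\kappa$. The positive constants $c,C$ may change between lines, $m$ is large, and ``whp'' means with probability tending to one over the data. Applying (A3) with $l=1$ and $l=K-1$ gives
\begin{equation}\label{e:gaps}
\max(m,s)\le m^{-c_0}N,\qquad N\le m^{-c_0}p .
\end{equation}
We fix three powers of $m$:
\[
\omega=m^{c_0/5},\qquad \varepsilon=\omega^{-1/(3K)},\qquad\Lambda=\varepsilon^{-1/3}.
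\]
Write $h=(\gamma,\eta)$, and let $g_j\in\R^{KD}$ collect the normals in \eqref{e:prior} at index $j$. Under the prior, $h$, $\tau$ and the $g_j$ are independent. A set $A$ of values of $(h,g)$ is \emph{negligible} if $-\log\Pi(A)/(N\log m)\to\infty$.

We use the following facts.
\begin{enumerate}
\item[(F1)] A polynomial $f$ of degree at most $K$ in independent standard normals satisfies $\E f^4\le9^K(\E f^2)^2$ \citep[Chapter 5]{Janson}.
\item[(F2)] For an $a\times a'$ standard Gaussian matrix, the largest singular value is at most $\sqrt a+\sqrt{a'}+y$ with probability at least $1-e^{-y^2/2}$. If $a\ge a'$, the smallest is at least $\sqrt a-\sqrt{a'}-y$ with the same probability \citep{DS}.
\item[(F3)] A family of $u$ real polynomials of degree at most $d$ in $w\le u$ variables has at most $(Cdu/w)^w$ sign patterns in $\{-,0,+\}^u$ \citep{Warren,PR}.
\item[(F4)] $\Pr(\chi^2_k\ge y)\le2^{k/2}e^{-y/4}$, by Markov's inequality.
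\end{enumerate}

We also record that
\begin{equation}\label{e:coercive}
e(b)\le1/4\quad\Longrightarrow\quad q(b)\ge c .
\end{equation}
Indeed, clipping $b$ to $[-C_0,C_0]$ increases neither $e$ nor $q$. The clipped vector has $\av b^2\ge1/4$ because $\av x^2=1$. By \eqref{e:coercive}, $\inf_bF(b,v)\to\infty$ as $v\to0$ or $v\to\infty$, uniformly in $m$. Hence $|F^*|\le C$, and every minimizer has $v\in[1/C,C]$ and each $b_j$ between $0$ and $x_j$.

\subsection{Two properties of the soft PARAFAC}

The lemmas in this subsection hold for any distribution of $h$. Expanding \eqref{e:prior},
\begin{equation}\label{e:expand}
B_j=L_j+\sum_{d}\sum_{\emptyset\ne T\subseteq\{1,\dots,K\}}a_{d,T,j}\prod_{k\in T}g^{(d)}_{k,j},\qquad
a_{d,T,j}=\prod_{k\in T}\eta_{kd}\prod_{k\notin T}\gamma^{(d)}_{k,j_k},
\end{equation}
where $L=\E(B\mid h)$ has rank at most $D$. The monomials in $g_j$ are orthonormal. Put
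\[
t_d=\prod_k\eta_{kd},\qquad \rho=p\sum_dt_d^2,\qquad\rho_1=p\max_dt_d^2,\qquad G=\frac1N\sum_{j\in J}\|g_j\|^2 .
\]
In particular, $\mathrm{Var}(B_j\mid h)\ge\rho/p$.

\begin{lemma}\label{l:small}
Fix $h$ and an index set $E$. Suppose that $\E\{(B_j-L^0_j)^2\mid h\}\ge w>0$ for all $j\in E$. Then, for $0<\delta<1$,
\[
\Pi\big\{\|(B-L^0)_E\|^2\le(1-\delta)w|E|\ \big|\ h\big\}\le\exp(-c\delta^2|E|).
\]
In particular, the set $\{\|W\|^2<(1-\varepsilon)\rho\}$ is negligible.
\end{lemma}

\begin{proof}
Let $Z_j$ be $(B_j-L^0_j)^2$ divided by its conditional mean. The $Z_j$ are conditionally independent, and (F1) gives $\E (e^{-yZ_j}\mid h)\le\exp(-y+9^Ky^2/2)$ for $y>0$. The event implies $\sum_EZ_j\le(1-\delta)|E|$. Apply Chernoff's bound with $y=\delta/9^K$. For the last claim take $E=J^c$, $w=\rho/p$ and $\delta=\varepsilon/2$, and use \eqref{e:gaps}.
\end{proof}

\begin{lemma}\label{l:cost}
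Fix $M$. Outside a negligible set, $\|B-L^0\|\le M$ implies
\begin{equation}\label{e:cost}
Kq(b)\le\rho_1^{1/K}G+\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
We may discard all $h$ for which $\Pi(\|B-L^0\|\le M\mid h)\le e^{-c\omega N}$. By Lemma \ref{l:small}, this lets us assume $\rho\le2M^2$. Write $H=L-L^0$ and $y_j=s\|g_j\|^2/N$, so that $\av y=G$.

\medskip\noindent\textbf{Few sections have large variance.}
Let $|T|=l$ with $1\le l\le K-1$. The coefficient $a_{d,T,j}$ is constant on each section whose free modes are $T$. Call that section \emph{heavy} if, for some $d$,
\[
a_{d,T,j}^2>w_l:=\frac{(s/N)^l}{\omega s}=\frac{s^{l/K-1}}{\omega m^l}.
\]
Suppose that some $T$ has more than $\omega^2s^{1-l/K}$ heavy sections. They are disjoint, so their union $E$ satisfies $w_l|E|\ge\omega$. Since $w_l\le1/(\omega N)$, also $|E|\ge\omega^2N$. Lemma \ref{l:small} discards such $h$.

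Call an index \emph{light} if it lies in no heavy section. The arithmetic--geometric mean inequality and $K\ge2$ give $\sum_d\prod_k|g^{(d)}_{k,j}|\le(\|g_j\|^2/K)^{K/2}$. Since $(N/s)^K=p/s$, it follows from \eqref{e:expand} that every light $j$ satisfies
\begin{equation}\label{e:light}
\sqrt s\,|B_j-L_j|\le\sqrt{\rho_1}\,(y_j/K)^{K/2}+C\omega^{-1/2}\big(1+y_j^{K/2}\big).
\end{equation}

\medskip\noindent\textbf{Few light entries of $H$ are large.}
Suppose that more than $\omega^2s$ light indices satisfy $\sqrt s|H_j|>2\omega^{-1/4}$. Fix $u=\lceil\omega^2s\rceil$ of them, depending only on $h$. If $\|B-L^0\|\le M$, at most $M^2\omega^{1/2}s$ indices have $\sqrt s|B_j-L^0_j|>\omega^{-1/4}$. So at least $u/2$ of the fixed indices have $\sqrt s|B_j-L_j|>\omega^{-1/4}$. By \eqref{e:light}, each of these has $y_j\ge c\omega^{-1/4}$. Thus a $\chi^2_{KDu}$ variable exceeds $cu\omega^{-1/4}N/s$. By (F4) and \eqref{e:gaps} this has probability at most $\exp(-c\omega^{7/4}N)$, and we discard such $h$.

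For each remaining $h$, all indices with $\sqrt s|H_j|>2\omega^{-1/4}$ lie in a set $E^*$ that is a union of at most $2^K\omega^2s^{1-l/K}$ $l$-sections for each $l=0,\dots,K-1$. Here $0$-sections are single indices.

\medskip\noindent\textbf{The low-rank part is small on most of $J$.}
Let $J'=\{j\in J:\sqrt s|H_j|>4D\omega^{-1/4}\}$, and suppose that $|J'|\ge s/\omega$. Draw $j,j'$ independently and uniformly from $J'$. We claim that the crossed index $(j_1,j'_2,\dots,j'_K)$ lies in any given $l$-section with probability at most $\omega^2m^{-c_0}s^{l/K-1}$.

If mode $1$ is free in that section, then $j'$ must lie in the section, and (A3) gives the claim. Otherwise $j$ must lie in a given $(K-1)$-section and $j'$ in a given $(l+1)$-section. These independent events have probabilities at most $\omega m^{-c_0}s^{-1/K}$ and $\omega s^{(l+1)/K-1}$, the second bound being trivial when $l+1=K$. This proves the claim.

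The crossed index therefore lies in $E^*$ with probability at most $C\omega^4m^{-c_0}\to0$. By a union bound there are $j^1,\dots,j^{2D}\in J'$ for which $(j^a_1,j^{a'}_2,\dots,j^{a'}_K)\notin E^*$ whenever $a\ne a'$. The $2D\times2D$ matrix
\[
\big(H_{j^a_1,\,j^{a'}_2,\dots,\,j^{a'}_K}\big)_{a,a'}
\]
is then strictly diagonally dominant, and hence invertible. By (A1) it is also a sum of at most $2D-1$ matrices of rank one. This contradiction shows that $|J'|<s/\omega$.

\medskip\noindent\textbf{Conclusion.}
By (A3), the heavy sections contain at most $2^K\omega^2m^{-c_0}s$ points of $J$. Together with $J'$, these form a set of at most $2s/\omega$ indices. By H\"older's inequality, their contribution to $q(b)$ is at most $(2/\omega)^{1-1/K}M^{2/K}$. At the other indices of $J$, use \eqref{e:light} and the subadditivity of $y\mapsto y^{2/K}$. This gives
\[
Kq(b)\le\rho_1^{1/K}G+C\omega^{-1/(2K)}(1+G).
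\]
Finally, $\{G>\log^2m\}$ is negligible by (F4).
\end{proof}

\subsection{Two bounds on the likelihood}

Regard $X$ as an $n\times p$ matrix. Let
\[
\ell(B,\tau)=\tau^{-n}\exp\{-\|Y-XB\|^2/(2\tau^2)\},\qquad Z=\int\ell\,d\Pi .
\]

\begin{lemma}\label{l:evidence}
Whp, $Z\ge\exp\{-N(F^*+\varepsilon)\}$.
\end{lemma}

\begin{proof}
Let $(b^*,v^*)$ minimize $F$. Set $t=\sqrt{v^*/p}$ and $P_j=t\prod_kg^{(D)}_{k,j}$.

\medskip\noindent\textbf{The hyperparameters.}
Define a target value of $h$ as follows. For $d<D$, the $\gamma^{(d)}$ are the factors of $L^0$, padded with zeros, and $\eta_{kd}=0$. For $d=D$, $\gamma^{(D)}=0$ and $\eta_{kD}=t^{1/K}$. At the target, $B=L^0+P$.

For any fixed $A$, all coordinates of $h$ are within $m^{-A}$ of the target with prior probability at least $e^{-Cm\log m}$. To see this, take a large constant $A'$. Confine each $\sigma_k^2$ to within $m^{-A'}$ of its target, which is bounded in the original units by (A2). Confine $\zeta^{(d)}$ for $d<D$, and all $\lambda_k^{(d)}$, to $[m^{-A'},2m^{-A'}]$. Confine $\tau_\gamma$ to $[1,2]$ and all $w^{(d)}_{k,j_k}$ to $[m^{2A'},2m^{2A'}]$. In the original units the $\gamma$'s then have variances between $m^{A'}$ and $4m^{2A'}$, and we confine them to within $m^{-A}$ of their targets. Each of these $O(m)$ constraints has conditional probability at least $m^{-C}$.

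The event $\tau^2\in[1/\omega,2/\omega]$ has prior probability at least $e^{-Cm}$, again by (A2). Let $\E'$ denote prior expectation over $(\tau,g)$ given this event. Whp all entries of $X$ and $\xi$ are bounded by $p$. If all entries of $g$ are also bounded by $p$ and $A$ is large, then $\ell(B,\tau)\ge\frac12\ell(L^0+P,\tau)$ for $h$ as above. Since $\ell\le\omega^{n/2}$, removing the restriction on $g$ changes $\E'\ell(L^0+P,\tau)$ by at most $e^{-p^2/3}$. So whp
\begin{equation}\label{e:Zlow}
Z\ge e^{-Cm\log m}\big\{\E'\ell(L^0+P,\tau)-e^{-p^2/3}\big\}.
\end{equation}

\medskip\noindent\textbf{The entries in $J$.}
For $j\in J$, choose $\mu_{1j},\dots,\mu_{Kj}$ of equal magnitude with $t\prod_k\mu_{kj}=b^*_j/\sqrt s$. Let $\mathcal A$ be the event that $|g^{(D)}_{k,j}-\mu_{kj}|\le1$ for all $k$ and all $j\in J$. A standard normal lies within $1$ of $\mu$ with probability at least $ce^{-\mu^2/2}$. Therefore
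\begin{equation}\label{e:spikes}
\log\Pi(\mathcal A)\ge-N\,\frac K2\,\frac{q(b^*)}{(v^*)^{1/K}}-Cs .
\end{equation}
On $\mathcal A$ we have $|\sqrt sP_j-b^*_j|\le C\sqrt{s/N}$, because $t\sqrt s=\sqrt{v^*}(s/N)^{K/2}$ and $b^*$ is bounded.

\medskip\noindent\textbf{The entries outside $J$.}
Let $r=X_J(S^0-P)_J+\kappa\xi$. Integrating $\ell(L^0+P,\tau)$ over the $g^{(D)}_{1,j}$ with $j\notin J$ gives $(\det\Sigma)^{-1/2}\exp(-r^\top\Sigma^{-1}r/2)$, where
\[
\Sigma=\tau^2I+t^2\sum_{j\notin J}\Big(\prod_{k\ge2}g^{(D)}_{k,j}\Big)^2X_{\cdot j}X_{\cdot j}^\top=v'I+\Sigma_0,\qquad v'=\tau^2+(p-s)t^2 .
\]
Here $v'=v^*+O(1/\omega)$ and $\Sigma\succeq I/\omega$. Concavity of $\log\det$ and the resolvent identity give
\begin{equation}\label{e:gauss}
\log\det\Sigma+r^\top\Sigma^{-1}r\le n\log v'+\frac{\|r\|^2+|\tr\Sigma_0|+\omega\|r\|\,\|\Sigma_0r\|}{v'} .
\end{equation}

Take expectations jointly over the data and over $(\tau,g)$ given $\mathcal A$. Each entry of $\Sigma_0$ is a sum of independent centered terms with total variance $O(1/p)$. Moreover, $\Sigma_0$ is independent of $r$ and its law is rotation invariant. Hence $\E|\tr\Sigma_0|\le Cn/\sqrt p$ and $\E(\|r\|\|\Sigma_0r\|)\le Cn\sqrt{n/p}$. Given $P_J$, the entries of $r$ are independent centered normals with variance $\kappa^2+e(b^*)+O(\sqrt{s/N})$. By \eqref{e:gaps}, the right side of \eqref{e:gauss} thus differs from
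\[
n\big\{\log v^*+(\kappa^2+e(b^*))/v^*\big\}
\]
by $O(N/\omega)$ in $L^1$. Now apply Jensen's inequality over $(\tau,g)$ given $\mathcal A$, and Markov's inequality over the data. With \eqref{e:spikes}, this yields $\log\E'\ell(L^0+P,\tau)\ge-N(F^*+\omega^{-1/2})$ whp. Substitute into \eqref{e:Zlow}.
\end{proof}

Under the inverse gamma prior, $\int\tau^{-n}d\Pi\le e^{CN\log m}$. So whp, simultaneously for all sets $A$ of values of $(h,g)$,
\begin{equation}\label{e:dom}
\Pi(A\mid\data)\le e^{CN\log m}\,\Pi(A).
\end{equation}
Negligible sets therefore have vanishing posterior probability, even when they are chosen after seeing the data. This is a version of the usual remaining mass argument \citep{GV}.

For the upper bound, define
\[
\bar\ell=\exp\Big[-\frac n2\Big\{\log v+(1-\varepsilon)\frac{\kappa^2+e(b)}v\Big\}\Big].
\]

\begin{lemma}\label{l:anneal}
Whp, $\E(\ell\mid X_J,\xi)\le\bar\ell$ for all $(B,\tau)$. Consequently, for each nonrandom function $f\ge0$ of the parameters, whp $\int f\ell\,d\Pi\le m\int f\bar\ell\,d\Pi$.
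\end{lemma}

\begin{proof}
We have $Y-XB=r-X_{J^c}W$, where now $r=X_J(x-b)/\sqrt s+\kappa\xi$. Averaging over $X_{J^c}$ gives $\E(\ell\mid X_J,\xi)=v^{-n/2}\exp\{-\|r\|^2/(2v)\}$. Apply (F2) to the matrix $(X_J,\xi)$. Whp,
\begin{equation}\label{e:r}
\|r\|^2\ge(1-\varepsilon)n\{\kappa^2+e(b)\}\qquad\text{for all }b .
\end{equation}
This proves the first claim. The second follows from Markov's inequality given $(X_J,\xi)$.
\end{proof}

\subsection{The variational principle}

\begin{proof}[\textbf{Proof of Proposition \ref{p:var}(a) and (b)}]
Let $R=v+e(b)=\tau^2+\|B-B^0\|^2$. The inequality $\log(1+y)\le y$ gives $\bar\ell\le(R/2)^{-n/2}$. Lemmas \ref{l:evidence} and \ref{l:anneal} then show that, for a large constant $M$,
\begin{equation}\label{e:ui}
\E\big(R\,1\{R>M\}\mid\data\big)\to0\quad\text{in probability}.
\end{equation}
Let $\Omega$ be the set on which $R\le M$, $(1-\varepsilon)\rho\le\|W\|^2$, and \eqref{e:cost} holds. Its posterior probability tends to one by \eqref{e:dom}, \eqref{e:ui} and Lemmas \ref{l:small} and \ref{l:cost}. Define
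\[
\Psi=\frac\alpha2\log v+\frac{1-\varepsilon}2\Big\{G+\alpha\,\frac{\kappa^2+e(b)}v\Big\},
\]
so that $\bar\ell=e^{-N\Psi}e^{(1-\varepsilon)NG/2}$. Since $NG\sim\chi^2_{KDs}$ under the prior, the last factor has prior mean $\varepsilon^{-KDs/2}\le e^{\varepsilon N}$. Hence, for each nonrandom set $A$,
\begin{equation}\label{e:laplace}
\int_A\bar\ell\,d\Pi\le e^{-N(\inf_A\Psi-\varepsilon)},\qquad\text{and whp}\quad \Pi(A\mid\data)\le e^{-N(\inf_A\Psi-F^*-3\varepsilon)} .
\end{equation}

On $\Omega$ we have $\rho_1\le v/(1-\varepsilon)$. By \eqref{e:coercive} and \eqref{e:cost}, either $e(b)>1/4$ or $G\ge cv^{-1/K}$. So there is a constant $M'$ such that $\Psi\ge F^*+1$ on $\Omega\setminus\Omega'$, where
\[
\Omega'=\Omega\cap\{v\ge1/M',\ G\le M'\}.
\]
Thus $\Pi(\Omega'\mid\data)\to1$. Uniformly on $\Omega'$,
\begin{equation}\label{e:split}
\Psi=F(b,v)+\frac\Delta2+O(\varepsilon),\qquad
\Delta:=G-\frac{Kq(b)}{v^{1/K}}\ge G\Big\{1-\Big(\frac{\rho_1}v\Big)^{1/K}\Big\}-C\varepsilon\ge-C'\varepsilon .
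\end{equation}
By \eqref{e:laplace}, both $F(b,v)-F^*$ and $\Delta$ tend to zero under the posterior. This proves (a).

For (b), note that $q(b)$ and $\tau^2$ are bounded on $\Omega'$. Where $q(b)\ge\delta$, \eqref{e:cost} gives $G\ge c\delta$, and then \eqref{e:split} forces $\rho_1/v\to1$. The chain $\rho_1\le\rho\le(v-\tau^2)/(1-\varepsilon)$ now gives $\tau^2\to0$ and $\rho_1/\rho\to1$. Since $t_d^2$ is proportional to $(\zeta^{(d)})^K$, the last limit implies $\max_d\zeta^{(d)}\to1$.
\end{proof}

For (c), we first show that $W$ has little mass in any subspace from a small family. Let $\mathcal P_V$ denote orthogonal projection onto $V$.

\begin{lemma}\label{l:test}
Let $\mathcal V$ be a nonrandom finite family of subspaces of $\R^{J^c}$, each of dimension at most $d_*\le2\Lambda^2N$. Put $y_*=s+m+\log|\mathcal V|$. If $(d_*+y_*)y_*=o(N^2)$, then $\max_{V\in\mathcal V}\|\mathcal P_VW\|\to0$ under the posterior.
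\end{lemma}

\begin{proof}
On $\Omega'\cap\{e(b)\le1/4\}$, \eqref{e:coercive} gives, for $0<y<1$,
\[
F^*\le F((1-y)b,v)\le F(b,v)-cy+C\big\{y\sqrt{e(b)}+y^2\big\}.
\]
By part (a), there is therefore a constant $c_1>0$ such that $\Pi(e(b)\ge c_1\mid\data)\to1$. It suffices to treat the set
\[
A=\Omega'\cap\{e(b)\ge c_1,\ \max_V\|\mathcal P_VW\|>\delta\}.
\]
For each parameter in $A$, choose a $V$ that attains the maximum.

Let the columns of $O$ be an orthonormal basis for the column space of $(X_J,\xi)$. Let $\mathcal E_V$ be the event that $\mathcal P_VX_{J^c}^\top O$ has operator norm at most $\sqrt{\dim V}+3\sqrt{y_*}$. By (F2), whp all the events $\mathcal E_V$ hold. With $r$ as in Lemma \ref{l:anneal} and $z=X_{J^c}^\top r/\|r\|$, the event $\mathcal E_V$ implies
\begin{equation}\label{e:null}
\|\mathcal P_Vz\|^2\le\dim V+o(N).
\end{equation}

Fix a parameter in $A$, and fix $(X_J,\xi)$ satisfying \eqref{e:r}. Reweight the law of $X_{J^c}$ by $\ell/\E(\ell\mid X_J,\xi)$. Its rows become independent normals with means $r_iW/v$ and covariance $I-WW^\top/v$. Thus $\mathcal P_Vz$ is normal. Its mean has squared norm $\|r\|^2\|\mathcal P_VW\|^2/v^2\ge cN$. Its covariance has eigenvalues in $[0,1]$ and trace at least $\dim V-1$. The Gaussian Laplace transform gives, for $0<y\le1/2$,
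\[
\E\exp(-y\|\mathcal P_Vz\|^2)\le\exp\{-y(\dim V-1)+y^2\dim V-cyN\}.
\]
Take $y$ to be a small multiple of $\Lambda^{-2}$. Then \eqref{e:null} has reweighted probability at most $\exp(-cN/\Lambda^2)$. In other words,
\[
\E(\ell\,1_{\mathcal E_V}\mid X_J,\xi)\le\bar\ell\exp(-cN/\Lambda^2).
\]

Integrate over $A$, on which $\Psi\ge F^*-C\varepsilon$ by \eqref{e:split}. Markov's inequality, \eqref{e:laplace} and Lemma \ref{l:evidence} give, whp,
\[
\Pi(A\mid\data)\le m\exp\{N(C\varepsilon-c\Lambda^{-2})\}.
\]
This tends to zero because $\Lambda^{-2}=\varepsilon^{2/3}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:var}(c)}]
Define two sets of exceptional indices,
\[
E_h=\{j\notin J:\E(W_j^2\mid h)>1/(\Lambda N)\},\qquad E_g=\{j\notin J:\|g_j\|^2>\Lambda^{1/(2K)}\}.
\]
By Lemma \ref{l:small}, the set $\{|E_h|>\Lambda^2N,\ \|W\|^2\le M\}$ is negligible. Let $u=\lceil N\Lambda^{-1/(4K)}\rceil$. By (F4),
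\[
\Pi(|E_g|\ge u)\le\{Cp\exp(-\Lambda^{1/(2K)}/4)\}^u,
\]
so $\{|E_g|\ge u\}$ is negligible too. Lemma \ref{l:test} applies to the coordinate subspaces of dimension at most $u$, since $u\log p=o(N)$. Hence $\|W_{E_g}\|\to0$ under the posterior.

Let $\widetilde H$ be $L-L^0$ with the entries in $J\cup E_h$ set to zero. Its entries are bounded by $(\Lambda N)^{-1/2}$. Round them down to multiples of $1/p$ to obtain $H'$, so that $\|H'-\widetilde H\|\le p^{-1/2}$. The pair $(E_h,H')$ is determined by the signs of $O(p^2)$ polynomials of degree at most $2K$ in the $O(m)$ coordinates of $h$. By (F3), it takes at most $e^{Cm\log m}$ values. By \eqref{e:gaps}, Lemma \ref{l:test} thus applies to the spaces $\R^{E_h}+\mathrm{span}(H')$ with $|E_h|\le\Lambda^2N$. Under the posterior,
\begin{equation}\label{e:Hsmall}
\|W_{E_h}\|\to0,\qquad\langle H'/\|H'\|,W\rangle\to0,
\end{equation}
with the convention $0/0=0$.

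Let $\Xi_j=(B_j-L_j)1\{j\notin J\cup E_h\cup E_g\}$. Under the prior and given $h$, the $\Xi_j$ are independent. They have mean zero, because changing the sign of one normal preserves $\|g_j\|$ and negates each monomial containing it. By \eqref{e:expand}, $|\Xi_j|\le C(\Lambda N)^{-1/2}\Lambda^{1/4}$. Hoeffding's inequality gives, for any $U$ with $\|U\|\le1$ that may depend on $h$,
\begin{equation}\label{e:hoeff}
\Pi(|\langle U,\Xi\rangle|>\delta)\le2\exp(-c\delta^2\Lambda^{1/2}N).
\end{equation}
These sets are negligible.

Since $\|\widetilde H_{E_g}\|^2\le |E_g|/(\Lambda N)$, we have $\|W-H'-\Xi\|\to0$ under the posterior. Taking $U=H'/\|H'\|$ in \eqref{e:hoeff} and using \eqref{e:Hsmall} shows that $\|H'\|\to0$. Hence $\|W-\Xi\|\to0$.

Finally, let $\widehat W=\E(W\mid\data)$ and $U=\widehat W/\|\widehat W\|$. This choice depends on the data, which \eqref{e:dom} allows. We conclude that $\langle U,W\rangle\to0$ under the posterior. By \eqref{e:ui}, $\|\widehat W\|=\E(\langle U,W\rangle\mid\data)\to0$ in probability.
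\end{proof}

\subsection{Solving the variational problem}

\begin{proof}[\textbf{Proof of Proposition \ref{p:flat}}]
Here $x_j=\pm1$. On $\Omega'$ and at the minimizers of $F$, we may replace $\alpha$ and $\kappa$ by their limits at a cost of $o(1)$. Then $F(b,v)=\av f(x_jb_j,v)$, where
\[
2f(\theta,v)=K|\theta|^{2/K}v^{-1/K}+\alpha\Big\{\log v+\frac{\kappa^2+(1-\theta)^2}{v}\Big\}.
\]

\medskip\noindent\textbf{The scalar problem.}
A minimizer has $\theta\ge0$. Put $u=v^{-1/2}$ and $\phi=\theta u$, so that
\[
2f=K\phi^{2/K}+\alpha\big(-2\log u+v_0u^2-2u\phi+\phi^2\big).
\]
For fixed $\phi$ this is strictly convex in $u$. It is minimized where $v_0u^2-u\phi=1$, that is, where $v=v_0-\theta$. Along this curve $\phi=\theta/\sqrt{v_0-\theta}$ increases with $\theta\in[0,v_0)$, and
\begin{equation}\label{e:profile}
2f(\theta,v_0-\theta)-2f(0,v_0)=K\phi^{2/K}-\alpha\Gamma(\theta).
\end{equation}
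The derivative of \eqref{e:profile} with respect to $\phi$ is $2\phi^{2/K-1}-2\alpha u(1-\theta)$. It is positive for $\theta\ge1$. For $0<\theta<1$ it has the sign of $\psi(\theta)-\alpha$, where
\[
\psi(\theta)=\frac{\theta^{2/K-1}(v_0-\theta)^{1-1/K}}{1-\theta},\qquad
(\log\psi)''=\frac{1-2/K}{\theta^2}-\frac{1-1/K}{(v_0-\theta)^2}+\frac1{(1-\theta)^2}>0 .
\]
Also $\psi(\theta)\to\infty$ as $\theta\to1$. So the only possible positive local minimum of \eqref{e:profile} is the largest root of $\psi=\alpha$, which is equation \eqref{e:curve}.

The ratio in \eqref{e:ac} is positive and continuous, with positive or infinite limits at both ends. Hence $0<\alpha_c<\infty$. If $\alpha<\alpha_c$, then \eqref{e:profile} is positive for all $\theta>0$. If $\alpha>\alpha_c$, it takes negative values. In both cases $f$ has the unique minimizer $(\theta_\alpha,v_0-\theta_\alpha)$.

\medskip\noindent\textbf{Parts (a) and (b).}
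The function $f$ is continuous and grows quadratically in $\theta$. So for each $\delta>0$ there is $c_\delta>0$ such that, for all $\theta\in\R$ and $v\in[1/M',M]$,
\[
f(\theta,v)-\min f\ge c_\delta\big\{(\theta-\theta_\alpha)^2+(v-v_0+\theta_\alpha)^2-\delta\big\}.
\]
Average over $J$ and apply Proposition \ref{p:var}(a). Under the posterior, $\av(b-\theta_\alpha x)^2\to0$ and $v\to v_0-\theta_\alpha$. With \eqref{e:ui} and Proposition \ref{p:var}(c), this proves (a). If $\alpha>\alpha_c$, then $q(b)\to\theta_\alpha^{2/K}>0$. Part (b) follows from Proposition \ref{p:var}(b) and from $\|B-\widehat B\|^2=v-\tau^2+o(1)$.

\medskip\noindent\textbf{Parts (c) and (d).}
For $K=2$, $\psi$ increases from $\sqrt{v_0}$ to infinity. Hence $\alpha_c=\sqrt{v_0}$ and $\theta_\alpha=\psi^{-1}(\alpha)$. For $K\ge3$, $\psi$ also diverges at $0$, so $\theta_\alpha$ is at least the minimizer of $\psi$, which is positive. In both cases the largest root increases to $1$ with $\alpha$.

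For $K\ge3$ and $\kappa=0$, the ratio in \eqref{e:ac} diverges at both ends, so its infimum is attained in $(0,1)$. At $\alpha=\alpha_c$, that point is a zero and a local minimum of \eqref{e:profile}. It is therefore the largest root of $\psi=\alpha_c$, which is $\theta_c$. When $\kappa=0$ we have $\phi^{2/K}=\theta\psi(\theta)$ and $\Gamma(\theta)=\theta-\log(1-\theta)$. Thus $K\theta_c=\theta_c-\log(1-\theta_c)$ and $\alpha_c=\psi(\theta_c)$, as claimed.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:matrix}}]
We use the reparametrization of \citet{SBG}. With $u=v^{-1/2}$ and $\phi=ub$,
\[
F=\av|\phi|-\alpha\log u+\frac\alpha2\big\{\kappa^2u^2+\av(\phi-ux)^2\big\}.
\]
For bounded $u$ this is strongly convex with respect to the norm $(u^2+\av\phi^2)^{1/2}$, uniformly in $m$. The first-order conditions for its minimizer are
\[
b^*=\soft(x,\sqrt{v^*}/\alpha),\qquad v^*=\kappa^2+\av\{x(x-b^*)\}.
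\]
In the original units the threshold is $\lambda=\nu m\sqrt{v^*}/n$, and the second condition becomes \eqref{e:lambda}. The solution is unique because the right side of \eqref{e:lambda}, divided by $\lambda^2$, decreases strictly from infinity to zero. Strong convexity and Proposition \ref{p:var}(a) give $\av(b-b^*)^2\to0$ under the posterior. Now apply \eqref{e:ui} and Proposition \ref{p:var}(c).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:lasso}}]
For independent standard normals, $t(g_1g_2+g_3g_4)$ has characteristic function $y\mapsto(1+t^2y^2)^{-1}$. It is therefore Laplace with scale $t$. So the prior is \eqref{e:prior} with $K=D=2$, $\gamma=0$ and $\eta_{kd}=\sqrt t$, and it has $\rho_1=\rho/2$. Let $F'$ be $F$ with its first term multiplied by $\sqrt2$. We check that Proposition \ref{p:var}(a) and (c) hold with $F'$ in place of $F$.

Lemmas \ref{l:small}, \ref{l:cost} and \ref{l:anneal} do not depend on the distribution of $h$. In Lemma \ref{l:evidence}, let $(b^*,v^*)$ minimize $F'$, and take
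\[
t=\sqrt{v^*/(2p)},\qquad P_j=t\sum_dg^{(d)}_{1,j}g^{(d)}_{2,j}.
\]
The scale lies within $m^{-A}$ of this target with prior probability at least $m^{-C}$. Add to $\mathcal A$ the conditions $|g^{(1)}_{k,j}|\le1$ for $j\in J$. The smaller value of $t$ multiplies the main term of \eqref{e:spikes} by $\sqrt2$. Outside $J$, integrate over both $g^{(1)}_{1,j}$ and $g^{(2)}_{1,j}$. The weights in $\Sigma$ become $t^2\sum_d(g^{(d)}_{2,j})^2$. They still have mean $v^*/p$ and variance $O(p^{-2})$, so the lemma holds for $F'$.

In \eqref{e:split}, take $\Delta=G-2\sqrt2\,q(b)/\sqrt v$. By \eqref{e:cost},
\[
\Delta\ge G(1-\sqrt{\rho/v})-C\varepsilon\ge-C'\varepsilon .
\]
The remaining arguments are unchanged. Finally, $F'/\sqrt2$ is $F$ with $\alpha$ replaced by $\alpha/\sqrt2$, so the proof of Proposition \ref{p:matrix} gives the result.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bhattacharya et al.(2016)]{BDPP} A. Bhattacharya, D. B. Dunson, D. Pati and N. S. Pillai. Sub-optimality of some continuous shrinkage priors. \emph{Stochastic Processes and their Applications}, 126, 2016. arXiv:1605.05671.
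\bibitem[Castillo et al.(2015)]{CSV} I. Castillo, J. Schmidt-Hieber and A. van der Vaart. Bayesian linear regression with sparse priors. \emph{Annals of Statistics}, 43, 2015.
\bibitem[Davidson and Szarek(2001)]{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1. North-Holland, 2001.
\bibitem[Ghosal and van der Vaart(2017)]{GV} S. Ghosal and A. van der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.
\bibitem[Guhaniyogi et al.(2017)]{GQD} R. Guhaniyogi, S. Qamar and D. B. Dunson. Bayesian tensor regression. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem[Hoff(2017)]{Hoff} P. D. Hoff. Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. \emph{Computational Statistics and Data Analysis}, 115, 2017.
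\bibitem[Janson(1997)]{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Papadogeorgou et al.(2021)]{PZD} G. Papadogeorgou, Z. Zhang and D. B. Dunson. Soft tensor regression. \emph{Journal of Machine Learning Research}, 22, 2021. arXiv:1910.09699.
\bibitem[Park and Casella(2008)]{PC} T. Park and G. Casella. The Bayesian Lasso. \emph{Journal of the American Statistical Association}, 103, 2008.
\bibitem[Pollack and Roy(1993)]{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 316, 1993.
\bibitem[Rubin et al.(2023)]{RSR} N. Rubin, I. Seroussi and Z. Ringel. Grokking as a first order phase transition in two layer networks. arXiv:2310.03789, 2023.
\bibitem[S\'aenz and Sur(2026)]{SS} M. S\'aenz and P. Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091, 2026.
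\bibitem[St\"adler et al.(2010)]{SBG} N. St\"adler, P. B\"uhlmann and S. van de Geer. $\ell_1$-penalization for mixture regression models. \emph{TEST}, 19, 2010.
\bibitem[Suzuki(2014)]{Suzuki} T. Suzuki. Convergence rate of Bayesian tensor estimator: optimal rate without restricted strong convexity. arXiv:1408.3092, 2014.
\bibitem[Wainwright(2009)]{Wainwright} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55, 2009.
\bibitem[Warren(1968)]{Warren} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133, 1968.
\bibitem[Ziyin and Ueda(2022)]{ZU} L. Ziyin and M. Ueda. Exact phase transitions in deep learning. arXiv:2205.12510, 2022.
\end{thebibliography}

\end{document}
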